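\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}
\title{The Cost of History-Dependent Links in\\ Leader-Follower Network Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines, up to absolute constants, the worst-case number of iterations needed to approach the equilibrium of a leader-follower network aggregative game over random directed links. Best responses contract with ratio $1-1/h\ge1/4$, no neighbor has weight above $1/d$, and the population size is unrestricted. The agents are always active, and their computations and messages are unrestricted. Each link succeeds with an unknown, history-dependent probability in $[\gamma,(1+\eta)\gamma]$, where $\gamma\le1/2$ and $\eta\le1$, and the links into a follower are not positively correlated given the past. For small $\epsilon$, root mean square accuracy $\epsilon$ takes
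\[
\Theta\Big(\Big[\frac1\gamma+h+\frac h\gamma\Big(\frac1d+\eta^2\Big)\Big]\ln\frac1\epsilon\Big)
\]
iterations. Responding to the last received strategies takes $\Theta((h/\gamma)\ln(1/\epsilon))$. For every fixed $\eta>0$ this rule is therefore order-optimal, however large the degree. For $\eta=0$ and large degree, the product $h/\gamma$ can be replaced by the sum $h+1/\gamma$. The lower bound embeds a many-hop relay code in a scalar quadratic game on a tree.
\end{abstract}

\section{Introduction}
In a network aggregative game (NAG), an agent reacts to a weighted average of its neighbors' strategies \cite{Parise}. Shokri and Kebriaei \cite{SK} added a leader to this model and made the links random. Their link probabilities may depend on the whole communication history, subject only to a lower bound $\gamma$. Each follower substitutes the last value that it received for a missing message. We call this the \emph{last-value rule}. They prove that sub-gradient play with this rule converges almost surely and in mean square, and they compare the speeds of several protocols by simulation.

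Convergence under gossip or asynchrony has also been established for other aggregative games \cite{Koshal,Zhu} and for quasidominant games \cite{Wang}. Rates for maximum-norm contractions with outdated values are given in \cite{BT,FJ}. These results analyze particular algorithms. If best responses contract with ratio $1-1/h$, then an equilibrium strategy depends on agents about $h$ hops away. The last-value rule waits about $1/\gamma$ iterations per hop, so its time constant is $h/\gamma$. We ask whether any algorithm can do better.

On a path, or if all links fail together, the answer is no, because information itself moves slowly. Slow propagation also underlies the lower bounds for decentralized optimization over fixed and time-varying graphs \cite{Scaman,Kovalev}. This argument fails when a follower has $d\gg1/\gamma$ neighbors and independent links. The follower then receives many fresh messages in every iteration. Variance reduction for finite sums \cite{SAGA,Davis} suggests that the time constant should drop to $h+1/\gamma$.

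We show that it does drop when the link probability is known exactly, and that slight history dependence removes the gain. The results concern always-active agents and the worst case over networks of any size, under Assumptions \ref{as:game} and \ref{as:link} below. The contributions are as follows:
\begin{itemize}
\item For independent links with history-dependent probabilities in $[\gamma,(1+\eta)\gamma]$, every algorithm has time constant $\Omega(\eta^2h/\gamma)$, whatever the degree and the message size.
\item A variance-reduced best-response algorithm and two further lower bounds show that the optimal time constant has order $1/\gamma+h+(1/d+\eta^2)h/\gamma$.
\item The first bound needs the dependence on history allowed in \cite{SK}. If the probabilities are unknown and time-varying but fixed in advance, a large enough degree removes $\gamma$ from the cost of any fixed accuracy.
\end{itemize}

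To our knowledge the first bound and the resulting characterization are new. Several ingredients are borrowed. A link process of our type is a biased Santha--Vazirani source \cite{SV}. The fact that a seemingly helpful adversary can obstruct inference on a tree appears in \cite{MPW}, for a static reconstruction problem. That a bit can cross $K$ noisy hops in $O(K)$ steps is due to Rajagopalan and Schulman \cite{RS}, and we use the simple code of Ling and Scarlett \cite{LS}. Our estimator is the SAGA update \cite{SAGA}, which was extended to operators in \cite{Davis} and to sampled devices in \cite{Hsieh}. The main new step exchanges time and space in the relay code: its hops become time windows, and its time steps become levels of the network.

Section \ref{sec:model} describes the game, and Section \ref{sec:game} the links and the algorithms. Section \ref{sec:analysis} proves the bounds. Section \ref{sec:gossip} applies them to gossip, and Section \ref{sec:conclusion} concludes.

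\section*{Notation and Preliminaries}
The norm $\|\cdot\|$ is Euclidean. For a profile $z=(z_0,\dots,z_N)$ we write $\|z\|_\infty=\max_n\|z_n\|$. Probability and expectation are $\Prob$ and $\E$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Throughout,
\[
\rho\in[\tfrac14,1),\qquad h=\frac1{1-\rho},\qquad \gamma\in(0,\tfrac12],\qquad \eta\in[0,1],\qquad d\in\{1,2,\dots\}.
\]
We use $1-t\ge e^{-2t}$ for $0\le t\le3/4$. In particular, $\rho\ge e^{-2/h}$.

\section{System Model}\label{sec:model}
The players are followers $n\in\mathcal N=\{1,\dots,N\}$ and a leader with index $0$. Follower $n$ chooses $x_n\in\mathcal X_n$ and the leader chooses $y\in\mathcal Y$. These sets are non-empty, compact and convex, and they lie in Euclidean unit balls. Follower $n$ listens to a set $\mathcal N_n$ of other followers in a directed graph. The costs are $J_n(x_n,\sigma_n,y)$ and $J_0(y,\sigma_0)$, where
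\[
\sigma_n=\sum_{m\in\mathcal N_n}w_{nm}x_m,\qquad \sigma_0=\sum_{n\in\mathcal N}w_{0n}x_n .
\]
The weights in each sum are non-negative and add up to one. We also write $z_0=y$ and $z_n=x_n$.

\begin{assumption}\label{as:game}
The followers' weights satisfy $w_{nm}\le1/d$. Each cost $J_n$, $n\ge0$, has a sub-gradient $g_n$ in the agent's own strategy, which is strongly monotone in that strategy with constant $C_n>0$. For feasible arguments,
\begin{align*}
\|g_n(x,\sigma,y)-g_n(x,\sigma',y')\|&\le L_n^\sigma\|\sigma-\sigma'\|+L_n^y\|y-y'\|,\\
\|g_0(y,\sigma)-g_0(y,\sigma')\|&\le L_0\|\sigma-\sigma'\|,
\end{align*}
where $L_n^\sigma+L_n^y\le\rho C_n$ and $L_0\le\rho C_0$.
\end{assumption}

In \cite{SK} a single constant $L$ stands for both $L_n^\sigma$ and $L_n^y$, and the convergence condition implies $2L<C_n$ and $L_0<C_0$. After a common rescaling, the games covered there satisfy Assumption \ref{as:game} for some $\rho$ and $d$.

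Let $B_n(\sigma,y)$ and $B_0(\sigma)$ be the best responses. We define them for all arguments by first projecting each argument onto its set of feasible values, which is compact and convex.

\begin{lemma}\label{lem:br}
The best responses are unique, and there are $\nu_n\in[0,1]$ such that
\begin{align*}
\|B_n(\sigma,y)-B_n(\sigma',y')\|&\le\rho\big(\nu_n\|\sigma-\sigma'\|+(1-\nu_n)\|y-y'\|\big),\\
\|B_0(\sigma)-B_0(\sigma')\|&\le\rho\|\sigma-\sigma'\|.
\end{align*}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:br}. \end{IEEEproof}

The joint best-response map $\mathcal B$ is thus a $\rho$-contraction in $\|\cdot\|_\infty$. Its fixed point $z^*$ is the unique Nash equilibrium, called the generalized Nash equilibrium in \cite{SK}.

\section{The Game over History-Dependent Links}\label{sec:game}
\subsection{Communication and Information Structure}
In iteration $k=0,1,\dots$, follower $n$ receives the message of $m\in\mathcal N_n$ if and only if the binary variable $l_{nm}^k$ equals one. Let $\mathcal F^k$ be generated by all link variables of earlier iterations, and put $p_{nm}^k=\Prob\{l_{nm}^k=1\mid\mathcal F^k\}$.

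\begin{assumption}\label{as:link}
For all $k$, $n$ and distinct $m,m'\in\mathcal N_n$,
\[
\gamma\le p_{nm}^k\le(1+\eta)\gamma,\qquad
\Prob\{l_{nm}^k=l_{nm'}^k=1\mid\mathcal F^k\}\le p_{nm}^kp_{nm'}^k .
\]
\end{assumption}

Only $p_{nm}^k\ge\gamma$ is required in \cite{SK}. We also let every agent be active in every iteration, which is an admissible protocol in \cite{SK}. These restrictions on the protocol make the lower bounds stronger.

A \emph{distributed algorithm} is any procedure of the following kind. The graph, the weights, the strategy sets, the parameters $\rho,\gamma,\eta,d$ and the horizon $T$ are public. Each agent knows its own cost. The law of the links is not known. In each iteration the agents compose arbitrary messages from what they knew before that iteration. The leader hears every follower with $w_{0n}>0$, and every follower hears the leader. Random seeds, independent of the links, are allowed. After $T$ iterations agent $n$ outputs a strategy $z_n^T$.

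\begin{definition}
$T^*(\epsilon)$ is the least $T$ for which some distributed algorithm achieves $\E\|z_n^T-z_n^*\|^2\le\epsilon^2$ for every agent, for all games and link processes that satisfy Assumptions \ref{as:game} and \ref{as:link}, with any number of followers.
\end{definition}

\subsection{Decision Making}
The last-value rule, with deterministic step sizes $\alpha_n^k\in[0,1]$ and feasible initial values, is
\begin{equation}\label{eq:last}
\begin{aligned}
\tilde x_{nm}^{k+1}&=(1-l_{nm}^k)\tilde x_{nm}^k+l_{nm}^kx_m^k,\\
x_n^{k+1}&=(1-\alpha_n^k)x_n^k+\alpha_n^kB_n\Big(\sum\nolimits_mw_{nm}\tilde x_{nm}^k,\;y^k\Big),\\
y^{k+1}&=(1-\alpha_0^k)y^k+\alpha_0^kB_0(\sigma_0^k).
\end{aligned}
\end{equation}
For the quadratic costs in our lower bounds, \eqref{eq:last} is exactly the projected sub-gradient update of \cite{SK}.

The faster algorithm estimates the aggregate differently. Suppose that neighbor $m$ sends $u_m^k$. Follower $n$ keeps an estimate $s_n^k$ and a table $\phi_{nm}^k$, both initially zero, and applies the SAGA update
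\begin{equation}\label{eq:est}
\begin{aligned}
\Delta_{nm}^k&=u_m^k-s_n^k-\phi_{nm}^k,\qquad
\phi_{nm}^{k+1}=\phi_{nm}^k+l_{nm}^k\Delta_{nm}^k,\\
s_n^{k+1}&=s_n^k+\alpha\sum_mw_{nm}\Big(\phi_{nm}^k+\frac{l_{nm}^k}{\gamma}\Delta_{nm}^k\Big),
\qquad \alpha=\frac1{144\chi},\quad\chi=1+\frac1{d\gamma}.
\end{aligned}
\end{equation}
This uses $u_m^k$ only when it is delivered. Algorithm \ref{alg} runs $S$ stages in parallel. Each stage is anchored to the previous one with weight $\beta\in[0,1)$. The leader needs only weighted sums of the followers' messages. For $S=1$ and $\beta=0$, each message is just the sender's current strategy, as in \cite{SK}.

\begin{algorithm}[h]
\caption{Variance-reduced best responses}\label{alg}
\begin{algorithmic}
\STATE Set $z_n^{0,k}=0$ for all $k$, and $u_n^{j,-1}=0$ for $j=1,\dots,S$.
\FOR{$k=0,1,\dots$ and each stage $j=1,\dots,S$}
\STATE \textbf{Leader:} $z_0^{j,k}\leftarrow B_0\big(\sum_nw_{0n}u_n^{j,k-1}\big)$
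\STATE \textbf{Follower} $n$: $z_n^{j,k}\leftarrow B_n\big(s_n^{j,k},u_0^{j,k-1}\big)$
\STATE \textbf{Every agent} $n$: send $u_n^{j,k}=(1-\beta)z_n^{j,k}+\beta z_n^{j-1,k}$
\STATE \textbf{Follower} $n$: update the stage-$j$ copy of \eqref{eq:est} with inputs $u_m^{j,k}$
\ENDFOR
\STATE After $T$ iterations, output $z_n^{S,T}$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}
We begin with three lemmas. The first concerns a chain of stations $K,K-1,\dots,0$, where station $K$ holds a sign $\theta$. In each step, and for each $i<K$, station $i+1$ sends a sign $a$ to station $i$. This sign is a function of the step number and of what the sender held before the step. Station $i$ receives $\zeta\in\{\pm1\}$ with probability $(1+ba\zeta)/2$, with independent noise for all hops and steps.

\begin{lemma}[Ling and Scarlett \cite{LS}]\label{lem:relay}
Let $0<b\le1/6$ and let $K$ be a power of $4$. There is a deterministic protocol with $D\le24K/b^2$ steps in which station $0$ computes from its received string a sign $\hat\theta$ with $\Prob\{\hat\theta\ne\theta\}\le1/48$.
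\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:relay}, where we repeat their argument to fix the constants. \end{IEEEproof}

The second lemma lets one link hide the bias of one sign for about $1/\gamma$ iterations. The less likely sign gets its first delivery slightly sooner.

\begin{lemma}\label{lem:mask}
Put $b=\eta/6$, $p=(1+2b)\gamma$ and $H=1+\lfloor1/(2p)\rfloor$. Let $\pi$ be the law of $H$ independent Bernoulli$(p)$ variables. There are laws $Q_{+1}$ and $Q_{-1}$ on $\{0,1\}^H$ with the following properties.
\begin{enumerate}
\item Under either law, each coordinate equals one with conditional probability in $[\gamma,(1+\eta)\gamma]$, given the earlier coordinates.
\item For all $a,\zeta\in\{\pm1\}$ and all $\omega\ne0$,
\begin{equation}\label{eq:mask}
\frac{1+ba\zeta}{2}\,Q_{a\zeta}(\omega)=\frac12\pi(\omega).
\end{equation}
\end{enumerate}
In particular, if $\zeta$ has mean $ba$ and $\omega$ is drawn from $Q_{a\zeta}$, then $\omega$ has marginal law $\pi$.
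\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:mask}. \end{IEEEproof}

The third lemma says that the estimator \eqref{eq:est} hardly amplifies the errors of its inputs. For a horizon $T$, a number $\lambda\in(0,1)$ and a random sequence $e=(e^k)$, define the $L^2$ norm
\[
\wn{e}=\Big(\sum_{k=0}^T(1-\lambda)^{-k}\,\E\|e^k\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:est}
Let Assumptions \ref{as:game} and \ref{as:link} hold, and let $0<\lambda\le\gamma/3$. Suppose that each $u_m^k$ is $\mathcal F^k$-measurable and lies in the unit ball. For any fixed points $\bar u_m$ of the unit ball, with $\bar s_n=\sum_mw_{nm}\bar u_m$,
\[
\Big(1-16\eta^2-\frac\lambda\alpha\Big)\wn{s_n-\bar s_n}^2\le\frac{225}{\gamma}+\sum_mw_{nm}\wn{u_m-\bar u_m}^2 .
\]
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:est}. \end{IEEEproof}

\subsection{The Lower Bound}
The \emph{tree game of depth $D$} has all strategy sets equal to $[-1,1]$. Its followers form a complete $d$-ary tree of depth $D$ with root $1$. Each internal follower listens to its children with weights $1/d$, and $w_{01}=1$. The costs are
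\[
\tfrac12(x_n-\rho\sigma_n)^2\ \ \text{(internal)},\qquad
\tfrac12(x_n-\theta_n)^2\ \ \text{(leaf)},\qquad
\tfrac12(y-\rho\sigma_0)^2\ \ \text{(leader)},
\]
where $\theta_n\in\{\pm1\}$ is private to leaf $n$. To give the leaves neighbors, we add $d+1$ auxiliary followers with cost $x_n^2/2$. Each leaf and each auxiliary follower listens to $d$ auxiliary followers, with weights $1/d$. These auxiliary links are i.i.d.\ Bernoulli$(\gamma)$ and independent of everything else. Assumption \ref{as:game} holds, and
\begin{equation}\label{eq:ystar}
y^*=\rho^{D+1}d^{-D}\sum_{n\text{ leaf}}\theta_n .
\end{equation}

Define the \emph{view} $V_n^t$ of a tree node after $t$ iterations recursively. For a leaf, $V_n^t=\theta_n$. For an internal node, the view has one entry for each child $m$. The entry consists of the string $(l_{nm}^0,\dots,l_{nm}^{t-1})$ and, if this string is non-zero, of $V_m^\tau$, where $\tau$ is the last index with $l_{nm}^\tau=1$. By induction from the leaves, $V_n^t$ determines $V_n^{t'}$ for $t'\le t$.

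Fix the random seeds and the auxiliary links. By induction on $t$, the knowledge of node $n$ after $t$ iterations is determined by $V_n^t$ and the leader's earlier messages. The leader hears only the root. A second induction on $t$ therefore shows that the leader's knowledge is determined by $V_1^t$. Hence, for every algorithm,
\begin{equation}\label{eq:view}
y^T\text{ is a function of }V_1^T,\text{ the seeds and the auxiliary links.}
\end{equation}

\begin{theorem}\label{th:lower}
Let $\eta>0$ and $T\ge1$. For every $d$ and every distributed algorithm, there are a tree game and a link process satisfying Assumptions \ref{as:game} and \ref{as:link} for which
\[
\E|y^T-y^*|\ge\frac12\exp\Big(-c\,\frac{1+\gamma T}{\eta^2h}\Big),\qquad c=2\cdot10^4 .
\]
The tree has depth $O((1+\gamma T)/\eta^2)$. Distinct links are independent processes, so the probability of each link depends only on its own past.
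\end{theorem}
\begin{IEEEproof}
Take $b,p,H$ from Lemma \ref{lem:mask}, and let $K$ be the least power of $4$ with $KH\ge T$. Since $4/H<8p<11\gamma$, we have $K\le1+11\gamma T$. Take the protocol of Lemma \ref{lem:relay} and the tree game whose depth $D$ is the number of its steps. Then
\begin{equation}\label{eq:depth}
D+1\le865K/\eta^2\le10^4(1+\gamma T)/\eta^2 .
\end{equation}
We choose the leaf values and the law of the links at random.

\emph{Labels.} Draw a uniform sign $\theta$. A node $n$ at depth $t$ gets a label $Z_n=(Z_n^0,\dots,Z_n^K)$, which is a state of the relay chain after $t$ steps. Here $Z_n^K=\theta$, and $Z_n^i\in\{\pm1\}^t$ is the string received by station $i<K$. At the root these strings are empty. For internal $n$, let $a_n^i$ be the next sign that the protocol sends to station $i$. At a given depth,
\begin{equation}\label{eq:local}
a_n^i\text{ is a function of }Z_n^{i+1}\text{ alone.}
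\end{equation}
Independently for each child $m$ and each $i<K$, draw a sign $\zeta_m^i$ with mean $ba_n^i$, and append it to $Z_n^i$ to obtain $Z_m^i$. Give each leaf the value $\theta_n=\hat\theta(Z_n^0)$. The labels along any path from the root to a leaf form a run of the protocol. Thus \eqref{eq:ystar} gives
\begin{equation}\label{eq:signal}
\E\{\theta y^*\}\ge\tfrac{23}{24}\rho^{D+1}.
\end{equation}

\emph{Links.} For $0\le i<K$, window $i$ consists of iterations $iH,\dots,(i+1)H-1$. Let $\omega_m^i\in\{0,1\}^H$ be the delivery pattern from $m$ to its parent $n$ in this window. Given all labels, draw these patterns independently, with $\omega_m^i$ distributed as $Q_{a_n^i\zeta_m^i}$. After the last window, use independent Bernoulli$(\gamma)$ variables. For every fixed choice of labels, the links are independent processes and satisfy Assumption \ref{as:link}.

\emph{Claim.} For every tree node $n$ and every $0\le i<K$, the conditional law of $V_n^{(i+1)H}$ given $Z_n$ depends only on $Z_n^0,\dots,Z_n^i$.

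We use induction from the leaves. The view of a leaf is a function of $Z_n^0$. For an internal node, the entries for different children are independent given $Z_n$, so it suffices to treat one child $m$. Its patterns in windows $0,\dots,i$ all vanish with probability $\pi(0)^{i+1}$, whatever $Z_n$ is.

Now fix patterns $\omega^0,\dots,\omega^i$ that do not all vanish. Let $i'$ be the last window with a delivery, and let $\tau<(i'+1)H$ be the time of the last delivery. Given $Z_m$, the labels and links below $m$ are independent of the patterns on the link from $m$ to $n$. Also, $V_m^\tau$ is a function of $V_m^{(i'+1)H}$. By the induction hypothesis, its law given $Z_m$ depends only on $Z_m^0,\dots,Z_m^{i'}$. We may therefore sum out $\zeta_m^j$ for $j>i'$. Given $Z_n$, the probability of observing these patterns together with $V_m^\tau=v$ is
\[
\pi(0)^{i-i'}\sum_{\zeta^0,\dots,\zeta^{i'}}\;
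\prod_{j=0}^{i'}\Big[\frac{1+ba_n^j\zeta^j}{2}\,Q_{a_n^j\zeta^j}(\omega^j)\Big]\;
\Prob\big\{V_m^\tau=v\;\big|\;Z_m^j=(Z_n^j,\zeta^j),\ j\le i'\big\}.
\]
By \eqref{eq:local}, a factor with $j<i'$ involves $Z_n$ only through $Z_n^{j+1}$, and $j+1\le i$. The factor with $j=i'$ equals $\pi(\omega^{i'})/2$ by \eqref{eq:mask}, because $\omega^{i'}\ne0$. The final probability involves only $Z_n^0,\dots,Z_n^{i'}$. This proves the claim.

Apply the claim to the root with $i=K-1$. The strings $Z_1^0,\dots,Z_1^{K-1}$ are empty, so $V_1^{KH}$ is independent of $\theta$. By \eqref{eq:view}, so is $y^T$. Hence
\[
\E|y^T-y^*|\ge\E\{\theta(y^*-y^T)\}\ge\tfrac{23}{24}\rho^{D+1}
\]
by \eqref{eq:signal}. Some fixed choice of labels has at least this expected error. The theorem follows from \eqref{eq:depth} and $\rho\ge e^{-2/h}$.
\end{IEEEproof}

\begin{remark}
The construction uses a directed graph with at least $d^D$ followers, and a leader whose weight is concentrated on one follower. The model of \cite{SK} permits both. Tree games have $C_n=C_0=1$ and $L=L_0=\rho$. With equal step sizes, they meet the convergence condition of \cite{SK} as stated when $\rho<1/2$. For larger $\rho$ they meet only Assumption \ref{as:game}, which keeps $L_n^\sigma$ and $L_n^y$ separate. The next proposition shows that the last-value rule with unit steps converges throughout this range.
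\end{remark}

\subsection{Matching Upper Bounds}
We first record the speed of the last-value rule. The argument is of the standard maximum-norm type \cite{BT}.

\begin{proposition}\label{pr:last}
Let $r=1-\gamma/h$.
\begin{enumerate}
\item Under Assumption \ref{as:game}, and for any link process with $p_{nm}^k\ge\gamma$, rule \eqref{eq:last} with unit steps satisfies $\E\|z_n^k-z_n^*\|^2\le4r^k$.
\item On any graph with $p_{nm}^k=\gamma$, there are scalar quadratic costs with coupling ratio $\rho$, and initial values, such that \eqref{eq:last} has $\E|x_n^k-x_n^*|\ge\rho r^k$ for all deterministic step sizes in $[0,1]$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Note that $r=1-\gamma+\gamma\rho\ge\rho$. For the first part, start from $R_n^0=\tilde R_{nm}^0=4$ and define
\begin{gather*}
\tilde R_{nm}^{k+1}=(1-l_{nm}^k)\tilde R_{nm}^k+l_{nm}^kR_m^k,\qquad
R_0^{k+1}=\rho^2\sum_nw_{0n}R_n^k,\\
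R_n^{k+1}=\rho^2\Big(\nu_n\sum_mw_{nm}\tilde R_{nm}^k+(1-\nu_n)R_0^k\Big).
\end{gather*}
By Lemma \ref{lem:br} and Jensen's inequality, $R_n^k$ and $\tilde R_{nm}^k$ bound the squared errors of $z_n^k$ and $\tilde x_{nm}^k$. By induction, all these sequences are non-increasing and $R_m^k\le\tilde R_{nm}^k$. Therefore $p_{nm}^k\ge\gamma$ gives
\[
\E\tilde R_{nm}^{k+1}\le(1-\gamma)\E\tilde R_{nm}^k+\gamma\E R_m^k .
\]
Another induction yields $\E\tilde R_{nm}^k\le4r^k/\rho$ and $\E R_n^k\le4r^k$.

For the second part, use strategy sets $[-1,1]$, follower costs $(x_n-\rho\sigma_n)^2/2$ and leader cost $y^2/2$. Then $z^*=0$. Start all variables at $1$. Taking expectations in \eqref{eq:last} gives $\E\tilde x_{nm}^k\ge r^k$ and $\E x_n^k\ge\rho r^k$ by induction.
\end{IEEEproof}

\begin{theorem}\label{th:tight}
For the games and link processes of Assumptions \ref{as:game} and \ref{as:link}, and for $0<\epsilon\le10^{-4}\gamma/(dh)$,
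\[
T^*(\epsilon)=\Theta\Big(\Lambda\ln\frac1\epsilon\Big),\qquad
\Lambda=\frac1\gamma+h+\frac h\gamma\Big(\frac1d+\eta^2\Big).
\]
If $\eta\le1/8$ and $32\eta^2h\le1$, Algorithm \ref{alg} attains this order with $S=1$ and $\beta=0$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} If $\eta>1/8$, then $\Lambda\ge h/(64\gamma)$ and Proposition \ref{pr:last} suffices. Let $\eta\le1/8$, and put
\[
\psi=\max\{1/h,\,32\eta^2\}\le\tfrac34,\qquad \lambda=\min\{\gamma/3,\,\alpha\psi/4\}.
\]
If $\psi=1/h$, run Algorithm \ref{alg} with $\beta=0$ and $S=1$. Otherwise take $\beta=\psi$ and $S=\lceil2\psi h\ln(2/\epsilon)\rceil$. In both cases $\beta\le\psi$ and $\rho(1-\beta)\le1-\psi$.

Define deterministic targets by $\bar z^0=0$ and
\[
\bar z^j=\mathcal B(\bar u^j),\qquad\bar u^j=(1-\beta)\bar z^j+\beta\bar z^{j-1}.
\]
They exist by the contraction principle, and
\[
\|\bar z^j-z^*\|_\infty\le\frac{\rho\beta}{1-\rho+\rho\beta}\|\bar z^{j-1}-z^*\|_\infty
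\le\frac{\beta h}{1+\beta h}\|\bar z^{j-1}-z^*\|_\infty .
\]
The last ratio is zero in the first case and at most $e^{-1/(2\psi h)}$ in the second. Thus $\|\bar z^S-z^*\|_\infty\le\epsilon/2$.

Let $M_j=\max_{n\ge0}\wn{z_n^j-\bar z_n^j}$. These numbers are finite and $M_0=0$. Every message of stage $j$ satisfies
\[
\wn{u_n^j-\bar u_n^j}\le M:=(1-\beta)M_j+\beta M_{j-1}.
\]
Since $1-16\eta^2-\lambda/\alpha\ge1-3\psi/4\ge(1-\psi/2)^2$, Lemma \ref{lem:est} bounds the error of $s_n^j$ in this norm by
\[
\frac{M+15/\sqrt\gamma}{1-\psi/2}.
\]
A message delayed by one iteration has error at most $(1+M^2/(1-\lambda))^{1/2}$, which obeys the same bound. So does a convex combination of such messages. Lemma \ref{lem:br} now gives
\[
(1-\psi/2)M_j\le\rho\big(M+15/\sqrt\gamma\big)\le(1-\psi)M_j+\psi M_{j-1}+15/\sqrt\gamma .
\]
Hence $M_j\le2M_{j-1}+30h/\sqrt\gamma$, and $M_S\le30\cdot2^Sh/\sqrt\gamma$. Keeping only the term $k=T$ of the norm, we obtain
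\[
\big(\E\|z_n^{S,T}-z_n^*\|^2\big)^{1/2}\le e^{-\lambda T/2}\,\frac{30\cdot2^Sh}{\sqrt\gamma}+\frac\epsilon2 .
\]
This is at most $\epsilon$ once $T\ge(2/\lambda)\big(S\ln2+\ln(60h/(\epsilon\sqrt\gamma))\big)$. In the stated range of $\epsilon$, this threshold is $O((\psi h/\lambda)\ln(1/\epsilon))$. Finally,
\[
\frac{\psi h}{\lambda}\le\frac{3(1+32\eta^2h)}{\gamma}+576\chi h=O(\Lambda).
\]

\emph{Lower bound.} Suppose that accuracy $\epsilon$ is achieved in $T$ iterations. We use three families of tree games. In the first two, all link variables are i.i.d.\ Bernoulli$(\gamma)$.

(a) Take depth $1$ and independent uniform leaf values. Each leaf remains unheard with probability $(1-\gamma)^T$. By \eqref{eq:ystar} and \eqref{eq:view},
\[
\epsilon^2\ge\rho^4(1-\gamma)^T/d\ge e^{-2\gamma T}/(256d).
\]
Since $256d\epsilon\le1$, this gives $T\ge\ln(1/\epsilon)/(2\gamma)$. In particular $\gamma T\ge1$.

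(b) Take depth $D=1+\lfloor T\min\{1,6d\gamma\}\rfloor$, and give all leaves the same uniform sign. A leaf value enters $V_1^T$ only if the $D$ links above that leaf deliver at strictly increasing times. The probability that this happens for some leaf is at most $d^D\binom TD\gamma^D$. This is zero if $D>T$. Otherwise $D>6d\gamma T$, and it is at most $(ed\gamma T/D)^D\le1/2$. If no leaf value enters, the output does not depend on the sign. Hence $\epsilon\ge\rho^{D+1}/2$, and
\[
T\min\{1,6d\gamma\}\ge\frac h2\ln\frac1{2\epsilon}-2\ge\frac h4\ln\frac1{2\epsilon}.
\]

(c) If $\eta>0$, Theorem \ref{th:lower} and $\gamma T\ge1$ give $T\ge\eta^2h\ln(1/(2\epsilon))/(2c\gamma)$.

Together, (a)--(c) cover all four terms of $\Lambda$.
\end{IEEEproof}

For $\eta>0$, the last-value rule is thus within a factor $O(\eta^{-2})$ of optimal at every degree. If instead $\eta^2\le1/h$ and $d\ge\min\{h,1/\gamma\}$, it loses a factor of order $\min\{h,1/\gamma\}$.

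Theorem \ref{th:lower} holds uniformly in $d$. Once $\eta^2h\ln(1/(2\epsilon))\ge2c$, it forces $T\ge1/\gamma$ at every degree. The next proposition shows that unknown, time-varying probabilities cannot force this without dependence on history.

\begin{proposition}\label{pr:obl}
Let Assumption \ref{as:game} hold. Suppose that all link variables are mutually independent, with unknown deterministic probabilities $p_{nm}^k\in[\gamma,2\gamma]$. Let $0<\epsilon<1$ and $r=\lceil\log_3(4h/\epsilon)\rceil$. If $d\ge(3/\gamma)^{2r}$, then root mean square accuracy $\epsilon$ is achievable in $r\lceil h\ln(4/\epsilon)\rceil$ iterations.
\end{proposition}
\begin{IEEEproof}
Divide time into blocks of $r$ iterations. Within a block, every agent repeatedly sends its current strategy. Follower $n$ estimates $\sigma_n$ by $\sum_mw_{nm}\kappa_mx_m$, where
\[
\kappa_m=1-\prod_{k\in\text{block}}\Big(1-\frac{2l_{nm}^k}{3\gamma}\Big).
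\]
This is computable, because $\kappa_m=0$ when nothing arrives from $m$. The $\kappa_m$ are independent of each other and of the past. They satisfy $|\E\kappa_m-1|\le3^{-r}$ and have variance at most $\gamma^{-2r}$. The estimate therefore has root mean square error at most $3^{-r}+\gamma^{-r}/\sqrt d\le2\cdot3^{-r}$.

At the end of each block all agents play best responses, the followers using these estimates. By Lemma \ref{lem:br}, the largest root mean square error $E_t$ after $t$ blocks satisfies $E_{t+1}\le\rho(E_t+2\cdot3^{-r})$. Thus $E_t\le2\rho^t+2h3^{-r}$, which is at most $\epsilon$ for $t=\lceil h\ln(4/\epsilon)\rceil$.
\end{IEEEproof}

\section{Application to Gossip Communication}\label{sec:gossip}
Consider the gossip links of \cite[Example 1]{SK} on an undirected $d$-regular graph with weights $1/d$ and $Nd\ge4$. One uniformly random edge is used in each iteration. Two links into the same follower never succeed together, so Assumption \ref{as:link} holds with $\gamma=2/(Nd)$ and $\eta=0$. As before, followers may compute between contacts and the leader is always awake.

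For small $\epsilon$, Proposition \ref{pr:last} shows that the last-value rule needs $\Omega(Ndh\ln(1/\epsilon))$ pairwise exchanges in the worst case, on every such graph. By Theorem \ref{th:tight}, Algorithm \ref{alg} with one stage needs only $O(N(d+h)\ln(1/\epsilon))$. Its messages and tables have the same size as those of the last-value rule.

\section{Conclusion}\label{sec:conclusion}
For contractive leader-follower NAGs with always-active agents, we found the optimal worst-case number of iterations under Assumption \ref{as:link}, up to absolute constants. Uncertainty $\eta$ in history-dependent link probabilities has the same effect as limiting the degree to about $\eta^{-2}$. Under the link assumption of \cite{SK}, the last-value rule with best responses is therefore order-optimal, even at high degree and with independent links. Our lower bounds use exponentially large networks, and our algorithm sends several vectors per message for intermediate $\eta$. We have not determined the optimal rate for a fixed population, for bounded messages or under random activeness.

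\appendices
\section{Proof of Lemma \ref{lem:br}}\label{app:br}
A cost that is sub-differentiable everywhere on a compact set is lower semicontinuous there, so it has a minimizer. Let $x$ and $x'$ be minimizers for two values of the other arguments, with corresponding sub-gradient maps $g$ and $g'$. Put $v=x'-x$ and $x_t=x+tv$. For $0<t<1/2$, minimality and the sub-gradient inequality give $g(x_t)^\top v\ge0\ge g'(x_{1-t})^\top v$. Hence
\[
(1-2t)C_n\|v\|^2\le\big(g(x_{1-t})-g(x_t)\big)^\top v\le\big(g(x_{1-t})-g'(x_{1-t})\big)^\top v .
\]
Apply the Lipschitz bound of Assumption \ref{as:game} and let $t\to0$. This proves uniqueness and both inequalities, with $\nu_n=L_n^\sigma/(\rho C_n)$. Projecting the arguments preserves the inequalities.

\section{Proof of Lemma \ref{lem:relay}}\label{app:relay}
Choose an odd integer $r$ with $2\ln48/b^2\le r\le8/b^2$, which is possible since $b\le1/6$. We construct a level-$\ell$ scheme over $4^\ell$ hops. It accepts signs at any times at least $3^\ell r$ steps apart, and uses disjoint channel uses for different signs. It delivers each sign after $D_\ell$ steps, with error probability at most $1/48$. Idle stations send $+1$.

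Level $0$ repeats the sign $r$ times and takes a majority. Thus $D_0=r$, and Hoeffding's inequality bounds the error probability by $e^{-rb^2/2}\le1/48$.

Level $\ell+1$ joins four level-$\ell$ schemes in series. It sends three copies of the sign through them, $3^\ell r$ steps apart, and takes a majority at the far end. Majority is an odd function, so the error of a copy depends only on the noise in its own channel uses. The three errors are therefore independent, and each has probability at most $4/48$. The majority fails with probability at most $3(4/48)^2=1/48$.

Finally, $D_{\ell+1}=4D_\ell+2\cdot3^\ell r$. For $K=4^\ell$ this gives $D_\ell=(3\cdot4^\ell-2\cdot3^\ell)r\le24K/b^2$.

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}
For $s=\pm1$, define
\[
Q_s(\omega)=\frac{\pi(\omega)}{1+sb}\quad(\omega\ne0),\qquad Q_s(0)=\frac{\pi(0)+sb}{1+sb}.
\]
For $0\le t<H$ we have $(1-p)^t\ge1-pt\ge1/2$. Since $p\le2/3$, it follows that $\pi(0)\ge1/6\ge b$. So $Q_s$ is a probability law, and \eqref{eq:mask} holds by definition. Summing \eqref{eq:mask} over $\zeta$ gives the statement about the marginal.

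After the first one has occurred, each later coordinate equals one with conditional probability $p$. If the first $t$ coordinates are zero, the next equals one with conditional probability
\[
\frac{p(1-p)^t}{(1-p)^t+sb}\in\Big[\frac p{1+2b},\frac p{1-2b}\Big]=\Big[\gamma,\frac{3+\eta}{3-\eta}\,\gamma\Big].
\]
This interval contains $p$, and it lies in $[\gamma,(1+\eta)\gamma]$ because $\eta\le1$.

\section{Proof of Lemma \ref{lem:est}}\label{app:est}
Drop the indices $n$ and $k$, mark the next iterate by $+$, and write $\E_k$ for expectation given $\mathcal F^k$. Put $e=s-\bar s$, $v_m=u_m-\bar u_m$ and $f_m=\phi_m-(\bar u_m-\bar s)$. Define
\[
U=\sum_mw_m\|v_m\|^2,\qquad G=\sum_mw_m\|v_m-e\|^2,\qquad F=\sum_mw_m\|f_m\|^2 .
\]
Then $\Delta_m=v_m-e-f_m$, so $\sum_mw_m\|\Delta_m\|^2\le2(G+F)$. Since $\sum_mw_m(\bar u_m-\bar s)=0$, we have $e^+=e+\alpha\hat g$ with $\hat g=\sum_mw_m(f_m+l_m\Delta_m/\gamma)$. Its conditional mean is
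\[
\E_k\hat g=\sum_mw_m(v_m-e)+\xi,\qquad \xi=\sum_mw_m\Big(\frac{p_m}\gamma-1\Big)\Delta_m,
\]
and $\|\xi\|^2\le2\eta^2(G+F)$. Consequently,
\[
2e^\top\sum_mw_m(v_m-e)=U-\|e\|^2-G,\qquad
2e^\top\xi\le16\eta^2\|e\|^2+\tfrac18(G+F).
\]
The correlation bound in Assumption \ref{as:link}, with $p_m\le2\gamma$ and $w_m\le1/d$, gives
\[
\E_k\Big(\sum_mw_m\frac{l_m}\gamma\|\Delta_m\|\Big)^2\le\Big(4+\frac2{d\gamma}\Big)\sum_mw_m\|\Delta_m\|^2 .
\]
Hence $\E_k\|\hat g\|^2\le2F+(16+8/(d\gamma))(G+F)\le18\chi(G+F)=(G+F)/(8\alpha)$. Combining these estimates,
\[
\frac1\alpha\E_k\|e^+\|^2\le\frac1\alpha\|e\|^2+U-(1-16\eta^2)\|e\|^2-\tfrac34G+\tfrac14F .
\]
A delivery replaces $f_m$ by $v_m-e$, so $\E_kF^+\le(1-\gamma)F+2\gamma G$. Let $\Phi=\|e\|^2/\alpha+3F/(8\gamma)$. The terms in $G$ cancel, and $\lambda\le\gamma/3$ gives
\begin{align*}
\E_k\Phi^+&\le\Phi+U-(1-16\eta^2)\|e\|^2-\tfrac18F\\
&\le(1-\lambda)\Phi+U-\Big(1-16\eta^2-\frac\lambda\alpha\Big)\|e\|^2 .
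\end{align*}
Take expectations, multiply by $(1-\lambda)^{-k}$ and sum over $k=0,\dots,T$. The terms in $\Phi$ telescope and leave at most $\Phi^0$. Initially $\|e\|\le1$ and $F=\sum_mw_m\|\bar u_m-\bar s\|^2\le1$. Thus $\Phi^0\le144\chi+3/(8\gamma)\le225/\gamma$, which proves the lemma.

\end{document}
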